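# Critical Exponents from Closed Macroscopic Laws: Three Order Parameters and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

PACS: 75.10N, 64.60H, 05.20

**Abstract.** In a critical linear system of Langevin spins with disordered interactions, the two-parameter closure of Coolen and Sherrington predicts that the spin norm relaxes as $t^{-1}$, whereas the exact law is $t^{-1/2}$. We determine how far this can be repaired. We treat the infinite-volume (maximum entropy) form of the closure at $T>0$, with finitely many order parameters that are quadratic in the spins. Suppose that they give weight $O(x^{-\beta})$ to a mode of relaxation rate $x$. Then, whatever their number, a norm that approaches equilibrium from below does so with exponent at least $\max\{\frac12,\frac1{1+4\beta}\}$. For each $0<\beta<\frac12$, three order parameters attain this bound on an open set of initial states, up to a logarithm at $\beta=\frac14$. For $\beta=1$ we obtain three explicit equations. They give the exact exponents of norm and energy from every initial state in which the third parameter is finite, with amplitudes $\sqrt\pi/2$ times the exact ones. In the spherical Sherrington-Kirkpatrick model the same closure gives the $1/t$ decay of the energy for $0<T\le T_c$, with the exact amplitude at $T_c$ only.

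---

The exact macroscopic theory of mean-field disordered spin systems involves two-time functions and equations with memory. Coolen and Sherrington [1] (CS) replaced it by autonomous equations for a few instantaneous order parameters. They assumed that probability is spread uniformly over each sub-shell on which these parameters are constant. Coolen and Franz [2] (CF) tested the procedure on a solvable linear model, using the spin norm and the energy. It is correct initially and in equilibrium, but it gives the wrong relaxation exponent at criticality, and a relaxation time that diverges too slowly near criticality.

It is tempting to conclude that such power laws require memory. For the Sherrington-Kirkpatrick (SK) model, Laughton, Coolen and Sherrington [3] expected little from finitely many extra observables, and turned to the whole joint distribution of spins and fields. Work on spherical spin glasses usually keeps the two-time functions [4,5], or confines a few observables by differential inequalities [6]. We know of no finite CS closure that has been shown to give the correct exponents in the model of CF.

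In this letter we show that the outcome is governed by the weight that the order parameters give to the slow modes. For finite families of quadratic order parameters we bound the exponent with which the norm can approach equilibrium from below. We then show that three order parameters attain the bound, and construct an explicit closure with the exact exponents. It also works for the energy of the spherical SK model at $0<T\le T_c$. All statements concern the $N\to\infty$ equations defined below.

---

The model is

$$\frac{d}{dt}\sigma=-A\sigma+\eta,\qquad A=\mu-\mathbf J,\qquad \langle\eta_i(t)\eta_j(t')\rangle=2T\delta_{ij}\delta(t-t'),$$

with $T>0$ and a symmetric Gaussian matrix $\mathbf J$ whose entries have variance $1/N$. For $N\to\infty$ the eigenvalues $x$ of $A$ follow the semicircle law $\rho$ on $[\mu-2,\mu+2]$. We write $\langle\rho,f\rangle=\int f\,d\rho$, and likewise for other measures. Unless stated otherwise we take the critical value $\mu=2$, where

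$$\rho(x)=\frac{\sqrt{x(4-x)}}{2\pi}\le\frac{\sqrt x}{\pi},\qquad \langle\rho,1/x\rangle=1,\qquad\langle\rho,x\rangle=2 .$$

A spin configuration defines a measure $\nu$ through $\langle\nu,f\rangle=N^{-1}\sigma\cdot f(A)\sigma$. We will need the norm $Q$, the energy $E$, and a third quantity $R$:

$$Q=\langle\nu,1\rangle,\qquad e\equiv2E=\langle\nu,x\rangle,\qquad R=\langle\nu,1/x\rangle .$$

Here $R$ is twice the time integral of the norm along the noiseless trajectory that starts at $\sigma$. For $N\to\infty$ the exact dynamics is

$$\frac{d}{dt}\langle\nu,f\rangle=-2\langle\nu,xf\rangle+2T\langle\rho,f\rangle ,\tag{1}$$

with solution $\nu_t=e^{-2xt}\nu_0+T(1-e^{-2xt})\rho/x$. If $R(0)<\infty$, the first term contributes $O(t^{-1})$ to $Q$ and $O(t^{-2})$ to $E$. Hence

$$T-Q(t)\sim\frac{T}{\sqrt{2\pi t}},\qquad \frac T2-E(t)\sim\frac{T}{4\sqrt\pi\,(2t)^{3/2}} .\tag{2}$$

This covers the homogeneous initial states $\nu_0=Q_0\rho$ of CF, and all their single-mode states except the zero mode. Note that the norm approaches its limit from below. Dividing $\nu$ by $T$ removes the temperature, so we put $T=1$ until we reach the spherical model.

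---

We next formulate the CS procedure for a general finite family of order parameters $\Omega(f)=\langle\nu,f\rangle$. Here $f$ ranges over a finite-dimensional space $V$ of continuous functions on $(0,4]$ that contains $1$ and $x$. We require that $V$ contain a positive function $\varphi$, with $\langle\rho,\varphi\rangle<\infty$, such that $f/\varphi$ extends continuously to $[0,4]$ for every $f\in V$. We say that $V$ has *order* $\beta\ge0$ if $\varphi=O(x^{-\beta})$.

Families of functions continuous on $[0,4]$ have order $0$. They include the moments $\sigma\cdot\mathbf J^k\sigma/N$, and thus all second moments of spins and iterated local fields. States are finite measures $\varphi\nu$ on $[0,4]$, with $\langle\nu,f\rangle$ read as $\langle\varphi\nu,f/\varphi\rangle$. An atom at $x=0$ is allowed and represents condensation at the edge of the spectrum. For unbounded $\varphi$ it contributes nothing to $Q$ or $E$.

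The large deviations of spectral measures are governed by the entropy $S(\nu)=\langle\rho,\log(d\nu/d\rho)\rangle$, where $d\nu/d\rho$ is the density of the absolutely continuous part [7]. Equipartitioning selects the measures of largest entropy in the sub-shell, and we take this as the definition of the closure at $N=\infty$. Thus a *solution* is an absolutely continuous path with

$$\frac{d}{dt}\Omega(f)=-2\langle\hat\nu,xf\rangle+2\langle\rho,f\rangle\qquad(f\in V),\tag{3}$$

where $\hat\nu$ is any maximiser of $S$ with the moments $\Omega$. We check below, for $E\le\frac32Q$, that this returns the replica equations of CF.

For nonzero $f\ge0$, equation (3) gives $\dot\Omega(f)\ge-8\Omega(f)+2\langle\rho,f\rangle$. So for $t>0$ every solution lies in the interior of the cone of attainable moments. There the maximisers have the standard form [8]

$$\hat\nu=\rho/P+\nu_s,\qquad 0\le P\in V,\qquad \nu_s\ge0\text{ carried by the zeros of }P/\varphi .\tag{4}$$

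To see this, minimise $\Omega(P)-\langle\rho,\log P\rangle$ over non-negative $P\in V$. The functional is coercive and strictly convex, so the minimiser exists and is unique. The first-order conditions say that $\Omega-\rho/P$ is a positive functional on $V$ that vanishes on $P$. It is therefore represented by a measure $\nu_s$ as in (4). The inequality $\log c\le cP-1-\log P$ shows that a measure with the moments $\Omega$ is a maximiser precisely when it has the form (4). By uniqueness of $P$, the maximal entropy is a $C^1$ function of $\Omega$ with gradient $P$.

Put $g=P-x$, $u=x/P$ and $\Psi(u)=u-1-\log u\ge0$. The free energy

$$F=e-1+\langle\rho,\log(P/x)\rangle=\langle\rho,\Psi(u)\rangle+\langle\nu_s,x\rangle\ \ge0\tag{5}$$

has gradient $-g$. As is usual for entropy closures [9], it decreases: by (3) and (4),

$$\dot F=-2D,\qquad D=\langle\rho,g^2/P\rangle+\langle\nu_s,x^2\rangle .\tag{6}$$

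For $V$ of order $\beta$, let $d=\sup_x x^\beta|g(x)|$. The Cauchy-Schwarz inequality and the equivalence of norms on $V$ give

$$D\ge\frac{\langle\rho,|g|\rangle^2}{\langle\rho,P\rangle}\ge\frac{c\,d^2}{1+d}.\tag{7}$$

Here and below $c$ and $C$ are positive constants, and $\asymp$ means that the ratio of the two sides lies between two such constants.

---

Our first result limits what any such family can achieve. Define

$$\alpha(\beta)=\max\Big\{\frac12,\ \frac1{1+4\beta}\Big\}.$$

**Result 1.** *Let $\mu=2$, and let $V$ have order $\beta$. Every solution with $Q(t)\le T$ for all large $t$ satisfies*

$$T-Q(t)=O(t^{-\alpha(\beta)}).$$

*In particular, for $\beta<\frac14$ no solution has $T-Q(t)\asymp t^{-1/2}$, whatever the dimension of $V$.*

The proof bounds $F$ by a power of $D$, in the manner of Nash's inequality [10]. Write $1-Q=q_--q_+$, where the missing and excess masses are

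$$q_-=\langle\rho,(1-u)_+/x\rangle,\qquad q_+=\langle\rho,(u-1)_+/x\rangle+\langle\nu_s,1\rangle .$$

For $u\le1$ we have $\Psi(u)\ge\frac12(1-u)^2$. Splitting the integral at $x=\ell$ and using Cauchy-Schwarz on $x>\ell$ gives $q_-\le C\ell^{1/2}+CF^{1/2}\ell^{-1/4}$. Take $\ell=F^{2/3}$. At any time with $Q\le1$ we obtain

$$0\le1-Q\le q_-\le CF^{1/3},\qquad q_+\le q_-\le CF^{1/3}.\tag{8}$$

Now take any $\ell>0$, and divide the last expression in (5) into three parts.

*(a) The part $x>\ell$.* We have $\Psi(u)\le\Psi(u)+\Psi(1/u)=g^2/(xP)$, and $x\le x^2/\ell$. So this part is at most $D/\ell$.

*(b) The part $x\le\ell$ with $u\ge1$, together with $\nu_s$ on $[0,\ell]$.* Here $\Psi(u)\le u-1$, so this part is at most $\ell q_+$.

*(c) The part $x\le\ell$ with $u<1$.* Here $\Psi(u)\le\log(P/x)$. If $P\le2\ell$, this is at most $\log(2\ell/x)$. If $P>2\ell$, then $g\ge P/2$, and

$$\log\frac Px\le\log\frac{2\ell}x+\frac P{2\ell}\le\log\frac{2\ell}x+\frac{2g^2}{\ell P}.$$

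So this part is at most $C\ell^{3/2}+2D/\ell$.

Together with (8), this gives $F\le C\ell^{3/2}+C\ell F^{1/3}+3D/\ell$. Choosing $\ell$ to be a small multiple of $F^{2/3}$, we find

$$D\ge cF^{5/3}.\tag{9}$$

To use the order of $V$, put $s=d^{1/(1+\beta)}$ and repeat the division with $\ell=2s$. For $x>2s$ we have $|g|\le x/2$, so $\nu_s$ has no mass there. Part (a) is then at most

$$2d^2\int_{2s}^\infty\rho(x)\,x^{-2-2\beta}dx\le Cs^{3/2}.$$

In part (c) we have $\log(P/x)\le\log[1+(s/x)^{1+\beta}]$, whose integral is also at most $Cs^{3/2}$. Hence $F\le Cs^{3/2}+CsF^{1/3}$, and so $F\le Cs^{3/2}$. Since $F$ is bounded for $t\ge1$, inequality (7) now gives

$$D\ge cF^{4(1+\beta)/3}.\tag{10}$$

By (6), (9) and (10), for all large $t$ we have $\dot F\le-cF^{1+1/(3\alpha)}$ with $\alpha=\alpha(\beta)$. Thus $F=O(t^{-3\alpha})$, and (8) completes the proof.

---

The exponent $\alpha(0)=1$ is the one found by CF. We now show that the rest of the curve is attained as well.

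**Result 2.** *Let $\mu=2$, $0<\beta<\frac12$ and $V=\mathrm{span}\{1,x,x^{-\beta}\}$. There is a non-empty open set of initial values of the three order parameters from which*

$$T-Q(t)\asymp\begin{cases}t^{-1/(1+4\beta)}&\beta<\frac14,\\ (t\log t)^{-1/2}&\beta=\frac14,\\ t^{-1/2}&\beta>\frac14 .\end{cases}$$

Take $\varphi=x^{-\beta}$, and write $g=s^{1+\beta}\varphi+p_0+p_1x$, where $s$ is now a coordinate. Consider the region

$$0<s\le s_0,\qquad|p_0|\le\epsilon s,\qquad|p_1+\tfrac12p_0|\le\tfrac14\epsilon s .\tag{11}$$

We choose $\epsilon$ small first, and then $s_0$ small. Constants in $O(\cdot)$ do not depend on $\epsilon$, and $o(\cdot)$ refers to $s\to0$, uniformly in (11).

The function $P_0=x+s^{1+\beta}\varphi$ is at least $s$ everywhere, and $|p_0+p_1x|\le4\epsilon s$. Hence $P=P_0(1+O(\epsilon))$ and $\nu_s=0$. The closure becomes the smooth system

$$\langle\rho,f\dot g/P^2\rangle=-2b_f,\qquad b_f=\langle\rho,fg/P\rangle\qquad(f\in V).\tag{12}$$

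The Gram matrix $G_{f_1f_2}=\langle\rho,f_1f_2/P^2\rangle$ is non-singular. So the interior of (11) corresponds to an open set of values of the order parameters.

The substitution $x=s\xi$ gives

$$G_{11}=s^{-1/2}\gamma_{11},\qquad G_{1\varphi}=s^{-1/2-\beta}\gamma_{12},\qquad G_{\varphi\varphi}=s^{-1/2-2\beta}\gamma_{22}.$$

Up to $O(\epsilon)+o(1)$, the matrix $\gamma$ is the Gram matrix of $1$ and $\xi^{-\beta}$ for the weight $\pi^{-1}\xi^{1/2}(\xi+\xi^{-\beta})^{-2}$ on $(0,\infty)$. It is therefore bounded and uniformly positive definite. The same substitution gives

$$\langle\rho,\varphi^2/P\rangle\asymp I(s)\equiv\begin{cases}1&\beta<\frac14,\\ \log(1/s)&\beta=\frac14,\\ s^{1/2-2\beta}&\beta>\frac14 .\end{cases}$$

Since $\beta<\frac12$, we have $\langle\rho,\varphi/x\rangle<\infty$ and $s^{1+\beta}I(s)=o(s)$. Dominated convergence yields $G_{1x}=1+o(1)$, $G_{xx}=1+o(1)$, $G_{\varphi x}=O(1)$, and

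$$b_1=p_0+p_1+o(s),\qquad b_x=p_0+2p_1+o(s),\qquad b_\varphi=O(s).$$

With $U=(1+\beta)\dot s$, the three equations (12) read

$$\begin{aligned}s^{-1/2}(\gamma_{11}\dot p_0+\gamma_{12}U)+G_{1x}\dot p_1&=-2b_1,\\ s^{-1/2}(\gamma_{12}\dot p_0+\gamma_{22}U)+s^\beta G_{\varphi x}\dot p_1&=-2s^\beta b_\varphi,\\ G_{1x}\dot p_0+s^\beta G_{\varphi x}U+G_{xx}\dot p_1&=-2b_x .\end{aligned}$$

The first two show that $\dot p_0$ and $U$ are $O(s^{1/2}(s+|\dot p_1|))$. The third then determines $\dot p_1$, and substituting back we find

$$\dot p_1=-2(p_0+2p_1)+o(s),\qquad \dot p_0=s^{1/2}[\kappa p_1+o(s)],\qquad\dot s=s^{1/2}[O(\epsilon s)+o(s)],$$

with $\kappa=2(\gamma^{-1})_{11}\asymp1$.

On the faces $|p_0|=\epsilon s$ of (11), the coefficient $p_1$ has the sign opposite to $p_0$, and $|p_1|\ge\epsilon s/4$. So $|p_0|$ decreases at a rate of at least $c\epsilon s^{3/2}$, while $\epsilon\dot s=O(\epsilon^2s^{3/2})$. On the faces $|p_1+\frac12p_0|=\frac14\epsilon s$, the left side has derivative $-\epsilon s+o(s)$, while $\dot s=o(s)$. The flow therefore crosses all four faces inwards.

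It remains to follow $s$. Let $\psi=\varphi-c_0-c_1x$, with the constants fixed by $\langle\rho,\psi/x\rangle=\langle\rho,\psi\rangle=0$. Put $\Delta=-\Omega(\psi)$. Using $g=s^{1+\beta}\varphi+O(\epsilon s)$ and $x=s\xi$, we obtain

$$1-Q=\Big\langle\rho,\frac g{xP}\Big\rangle\asymp s^{1/2},\qquad\Delta=\Big\langle\rho,\frac{\psi g}{xP}\Big\rangle\asymp s^{1/2-\beta},\qquad\Big\langle\rho,\frac{|\psi g|}{xP}\Big\rangle=O(s^{1/2-\beta}).$$

The two conditions on $\psi$ allow us to write

$$-\tfrac12\dot\Delta=b_\psi=s^{1+\beta}\Big\langle\rho,\frac{\psi\varphi}P\Big\rangle-\Big\langle\rho,(p_0+p_1x)\frac{\psi g}{xP}\Big\rangle .$$

For $\beta<\frac14$ the first average tends to $\langle\rho,\psi^2/x\rangle>0$. For $\beta\ge\frac14$ it equals $\langle\rho,\varphi^2/P\rangle+O(1)$, and $I(s)\to\infty$. In either case it is $\asymp I(s)$. The last term is $O(\epsilon s^{3/2-\beta})=O(\epsilon s^{1+\beta}I(s))$. Hence

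$$-\dot\Delta\asymp s^{1+\beta}I(s),\qquad\Delta\asymp s^{1/2-\beta}.$$

In particular $\Delta$ decreases, so a solution that starts with $s(0)\ll s_0$ never reaches $s_0$. Integration gives $s\asymp t^{-2/(1+4\beta)}$, $(t\log t)^{-1}$ and $t^{-1}$ in the three cases. This proves Result 2.

The same threshold governs the relaxation time near criticality. Let $\mu=2+a$ with $0<a\le1$. Keep fixed a space $V$ of order $\beta$, its functions being continued to $(0,5]$ continuously and linearly. The linearisation of (12) at $P=x$ has the longest relaxation time

$$\tau=\max_{g\in V}\frac{\langle\rho,g^2/x^2\rangle}{2\langle\rho,g^2/x\rangle}.$$

Since $x\ge a$, this never exceeds the exact value $1/(2a)$. For normalised $g$ the numerator is $O(a^{-1/2-2\beta})$, and the denominator is bounded below as $a\to0$. Hence $\tau=O(a^{-1/(2\alpha(\beta))})$.

If $x^{-\beta}\in V$, we may use it as a trial function, in the spirit of [11]. This gives $\tau\ge c\,a^{-1/2-2\beta}/I(a)$, which matches the upper bound for every $\beta\ne\frac14$.

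---

For $\beta=1$ the closure can be written down explicitly, and the restriction to special initial states disappears. Inverse powers of a matrix are used to a similar end in extended Krylov methods [12].

Take $\mu=2$ and $V=\mathrm{span}\{1/x,1,x\}$. Then $\omega=\hat\nu/x$ maximises the entropy at given moments $(R,Q,e)$ of orders $0,1,2$. By (4), $\omega$ is $\rho$ divided by a quadratic, plus atoms at the at most two zeros of that quadratic. It is thus unique, and by compactness it depends continuously on the moments. The vector field is continuous, has linear growth and points into the moment cone, so solutions exist for all times. We need the third moment of $\omega$.

We use the Bernstein-Szegő measures [13]. Let $\mathcal G(\zeta)=\langle\rho,1/(\zeta-x)\rangle$. Then $\mathcal G(0)=-1$ and $\mathcal G(4)=1$. On $[0,4]$ the boundary values satisfy $|\mathcal G|=1$ and $\mathrm{Re}\,\mathcal G=(x-2)/2$.

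The probability measure $\pi_{r,v}$ with Stieltjes transform $1/(\zeta-r-v\mathcal G(\zeta))$ has mean $r$, variance $v$, and third central moment $v(2-r)$. If $0<v\le\min\{r,4-r\}$, the denominator has no zeros outside $[0,4]$, and Stieltjes inversion gives

$$\pi_{r,v}=\frac{v\,\rho}{(x-r)^2-v(x-r)(x-2)+v^2}.$$

For $v=1$ the denominator is linear in $x$.

Now put $r=Q/R$ and $y=e/Q-1$, and suppose that $r\le1$ and $y\le2$. The following measures have the form (4) and the required moments:

$$\begin{array}{lll}y\le r:&\omega=R\,\pi_{r,v},\quad v=r(1+y-r),&\langle\omega,x^3\rangle=2e+Q(2yr-r^2),\\[1mm] y\ge r:&\omega=Q\,\pi_{1+y,1}/x+(R-Q/y)\,\delta_0,&\langle\omega,x^3\rangle=2e+Qy^2 .\end{array}$$

In the second line we used $\langle\pi_{1+y,1},1/x\rangle=1/y$. With $T$ restored, the closed equations in this region are

$$\dot R=2(T-Q),\qquad\dot Q=2(T-e),\qquad\dot e=4(T-e)-2\Gamma,\qquad\Gamma=Q\,[\,y^2-(r-y)_+^2\,].\tag{13}$$

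Setting $r=0$ returns the equations of CF at $\mu=2$, in both of their regions with $E\le\frac32Q$.

**Result 3.** *Let $\mu=2$ and $T>0$. Every solution of the $(Q,E,R)$ closure with finite initial values satisfies*

$$T-Q(t)\sim\frac T{\sqrt{8t}},\qquad\frac T2-E(t)\sim\frac T{8\,(2t)^{3/2}} .$$

*Both expressions are $\sqrt\pi/2\approx0.886$ times the exact ones in (2).*

We put $T=1$ again, and make repeated use of an elementary fact. Suppose that

$$\dot Z=a(t)\,[\,b-Z+o(1+|Z|)\,],\qquad a>0,\qquad\int^\infty a\,dt=\infty .\tag{14}$$

Then $Z\to b$. If (14) holds with $\le$ in place of equality, then $\limsup Z\le b$. We may take $a\asymp1/R$, because $R\le R(0)+2t$.

*(i) Entry into the region (13).* By (6), $D$ is integrable at infinity, so $tD\to0$ along some sequence of times. Along this sequence $d\to0$ by (7). Also $|e-1|\le\sqrt{QD}\to0$, by Cauchy-Schwarz and $Q\le Q(0)+2t$. Since $\log(P/x)\le\log(1+d/x^2)$, formula (5) gives $F\to0$ along the sequence. By monotonicity $F\to0$ as $t\to\infty$.

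It follows from (5) that $u\to1$ in measure and, by Jensen's inequality, that $e\to1$. Fatou's lemma gives $\liminf Q\ge1$. It also gives $R\to\infty$, because $\langle\rho,x^{-2}\rangle=\infty$. Finally $r\le\sqrt{e/R}\to0$. So (13) holds for all large $t$.

Put $p=1-e$, $w=e-Q$ and $k=w+\frac12p$. Then $1-Q=k+\frac12p$, and

$$\dot k=-\Gamma,\qquad\dot p=-4p+2\Gamma,\qquad\dot R=2k+p,\qquad\Gamma=\frac{2Qw}R-\frac{Q^3}{R^2}+\frac1Q\Big(w-\frac{Q^2}R\Big)_+^2 .$$

*(ii) $Q\to1$.* We know that $p\to0$ and $\limsup k\le0$. Fix $\epsilon>0$, and wait until $|p|<\epsilon$ permanently. If $k\le-\epsilon$, then $w<0$, so $\dot k>0$, and moreover $\dot R<-\epsilon$. Since $R$ stays positive, $k$ must leave this range, and it cannot return. Hence $k\to0$ and $Q\to1$.

*(iii) The variable $p$ is of second order.* Let $\Lambda=|k|+1/R$, which tends to $0$. For some constant $C$, both $|\Gamma|$ and $|\dot\Lambda|$ are at most $C(\Lambda^2+p^2)$. For large $t$ it follows that, almost everywhere,

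$$\frac d{dt}\big(|p|-C\Lambda^2\big)\le-4|p|+(2C+2C^2\Lambda)(\Lambda^2+p^2)\le-3\big(|p|-C\Lambda^2\big).$$

Thus $|p|\le C\Lambda^2+O(e^{-3t})$. As $\Lambda\ge1/(R(0)+2t)$, we conclude that $p=O(\Lambda^2)$.

*(iv) The norm.* Let $X=kR$. Then $R\Lambda=1+|X|$, and (iii) gives $Rw=X+o(1+|X|)$. Hence

$$R\dot X=-R^2\Gamma+X\dot R=1-2X+o(1+|X|)-\frac1Q(Rw-Q^2)_+^2 .$$

Dropping the last term shows that $\limsup X\le\frac12$. That term therefore vanishes for large $t$, and $X\to\frac12$. Now $p=O(R^{-2})$ and $R\dot R=2X+Rp\to1$. So $R\sim\sqrt{2t}$, and $1-Q\sim1/(2R)\sim(8t)^{-1/2}$.

*(v) The energy.* By (iv), $R^2\Gamma=2QRw-Q^3\to0$. Applying (14) to $R^2p$ gives $p=o(R^{-2})$. Put

$$Y=2QX-Q^3=R^2\Gamma+QRp,$$

which tends to $0$. From $\dot X=-R\Gamma+k\dot R$ and $\dot Q=2p$ we get $\dot Y=-2QY/R+2Qk\dot R+O(p)$. Since $2QX\cdot R\dot R\to1$, this gives

$$R\frac d{dt}(RY)=1-2Q\,RY+o(1).$$

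So $RY\to\frac12$, and therefore $R^3\Gamma\to\frac12$. Finally $\frac d{dt}(R^3p)=1-4R^3p+o(1)$, so that $p\sim1/(4R^3)$. Since $\frac12-E=\frac12p$, Result 3 follows.

---

We finally apply the same closure to a model with a glassy phase. In the spherical SK model one replaces $A$ by $A-z(t)$, with $z$ chosen to keep $Q=1$. We keep $A=2-\mathbf J$. The right-hand sides of (1) and (3) then gain the term $2z\Omega(f)$, with $z=e-T$. The transition is at $T_c=1$, and for $T\le1$ the limiting energy is $T/2$, so the excess energy is $z/2$.

The exact solution from the homogeneous state is well known [4,5]. The function $M(t)=\exp(-2\int_0^tz)$ obeys $M=K+2T\,K*M$, where $K(t)=\langle\rho,e^{-2xt}\rangle$. A Laplace transform gives, for $T\le1$,

$$M(t)=\Big\langle\rho,\frac{e^{-2xt}}{(1-T)^2+Tx}\Big\rangle .$$

Hence $z=-\dot M/2M$ behaves as $3/(4t)$ for $T<1$, and as $1/(4t)$ for $T=1$.

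**Result 4.** *In the spherical SK model, every solution of the closure with order parameters $E$ and $R$ and finite initial values satisfies*

$$E(t)-\frac T2\sim\frac1{2Tt}\quad(0<T<1),\qquad E(t)-\frac T2\sim\frac1{8t}\quad(T=1).$$

We first show that $z\to0$ and $R\to\infty$. For this step we divide $\nu$ by $T$, so that $Q=1/T\ge1$ and $e-1=zQ$. The multiplier $z$ is bounded, and solutions again lie in the interior of the moment cone for $t>0$. Since $Q$ is constant, the calculation that led to (6) now gives

$$\dot F=-2\langle\rho,(g+z)^2/P\rangle-2\langle\nu_s,(x-z)^2\rangle .$$

As in (7), there is a sequence of times along which $g+z\to0$ in $V$ and $z\to z_\infty$. Positivity of $P$ forces $z_\infty\le0$.

Suppose that $z_\infty<0$. The coefficient of $1/x$ in $P$ is non-negative, so $P\ge(1-o(1))(x+|z_\infty|)$. This implies $Q\le\langle\rho,1/(x+|z_\infty|)\rangle<1$, a contradiction. Hence $z_\infty=0$, so that $g\to0$ and $e\to1$ along the sequence. As in step (i), $F\to0$, and therefore $z\to0$ and $R\to\infty$ as $t\to\infty$.

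Return to the units in which $Q=1$. For large $t$ the expression for $\Gamma$ in (13) applies, with $r=1/R$ and $y=T-1+z$. The equations are

$$\dot z=-2(2-T-z)z-2\Gamma,\qquad\dot R=2(T-1)+2zR .\tag{15}$$

For $T<1$ we have $R\Gamma=2y-r\to-2(1-T)$. So $Z=zR$ obeys

$$\dot Z=-2(2-T+o(1))Z+4(1-T)+o(1),$$

and $Z\to2(1-T)/(2-T)$. Then $\dot R\to2T(1-T)/(2-T)$, and $z=Z/R\sim1/(Tt)$.

For $T=1$ the first equation reads $\dot z=-2z+2(r-z)_+^2$. So $Z=zR^2$ obeys

$$\dot Z=-2Z+2(1-zR)_+^2+4zZ=2-2Z+o(|Z|),$$

where we used $zR=Z/R$ and $(zR)^2=zZ$. Hence $Z\to1$. Since $\frac d{dt}R^2=4Z$, we get $R^2\sim4t$ and $z\sim1/(4t)$. This proves Result 4.

Without the order parameter $R$, that is for $r=0$, equation (15) reduces to $\dot z=-2(2-T)z+O(z^2)$, and the energy relaxes exponentially. The comparison can be summarised as follows.

| | exact | closure without $R$ | closure with $R$ |
|---|---|---|---|
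| $\mu=2$: $\ T-Q$ | $T(2\pi t)^{-1/2}$ | $\asymp t^{-1}$ (from below) | $T(8t)^{-1/2}$ |
| $\mu=2$: $\ T/2-E$ | $\asymp t^{-3/2}$ | $\asymp t^{-2}$ (from below) | $\asymp t^{-3/2}$ |
| $\mu\downarrow2$: $\ \tau$ | $\asymp(\mu-2)^{-1}$ | $\asymp(\mu-2)^{-1/2}$ | $\asymp(\mu-2)^{-1}$ |
| spherical, $0<T<1$: $\ E-T/2$ | $3/(8t)$ | exponential | $1/(2Tt)$ |
| spherical, $T=1$: $\ E-T/2$ | $1/(8t)$ | exponential | $1/(8t)$ |

---

We set out to find how far the long-time predictions of the CS closure in the model of CF can be improved. For finite families of quadratic order parameters, and for the approach to equilibrium from below, the answer is the curve $\alpha(\beta)$. No family of order $\beta<\frac14$ gives the exact law, while a single observable added to $Q$ and $E$ can give the exact exponents. The threshold has a simple meaning. The noise that drives $\Omega(f)$ has intensity $8T\langle\nu,f^2\rangle/N$, and for $f=x^{-\beta}$ its equilibrium coefficient $\langle\rho,f^2/x\rangle$ diverges precisely when $\beta\ge\frac14$. The wrong exponents found by CF thus reflect the choice of order parameters, and do not show that memory is indispensable. The improved closure is still not exact, as its amplitudes show. We have made no claim about two-time functions, non-quadratic observables or Ising spins.
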